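# Asymptotic Equivalents for Diagonally Loaded Filters under β-Mixing Noise with 2+ε Moments

Claude

*Autonomous unpublished manuscript*

***Abstract*—The signal-to-noise ratio and the Sharpe ratio of a diagonally loaded filter, trained with an estimated channel vector and a sample covariance matrix, are functions of six random bilinear forms. Zhang, Rubio, Palomar and Mestre found their deterministic equivalents for i.i.d. Gaussian noise. We find them for noise that need not be Gaussian, independent or stationary, and whose quadratic forms need not concentrate. We assume a dimension at most proportional to the sample size, a fixed positive loading, and a bounded channel and pilot. The noise must be centered and β-mixing, with summable trace autocovariances and with one-dimensional projections bounded in $L^q$ for some $q>2$. The mixing may have any rate that is uniform in the dimension, or be geometric after a logarithmic delay. The equivalents come from a matrix equation involving only the laws of short windows of the noise. Convergence holds in probability with an explicit bound, and almost surely under all moments and fast mixing. An example with standard normal, serially uncorrelated snapshots shows that the Gaussian formulas and estimator can give the wrong sign of the Sharpe ratio.**

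***Index Terms*—Diagonal loading, shrinkage, finite sample size, dependent noise, absolute regularity, random matrix theory.**

## I. Introduction

Adaptive beamformers and mean-variance portfolios are built in the same way. A mean vector and a covariance matrix are estimated from $N$ snapshots of dimension $M$, and the covariance estimate is loaded before it is inverted. When $M$ is comparable to $N$, both estimation errors affect performance at leading order.

Zhang, Rubio, Palomar and Mestre [1] described this joint effect. Their Theorem 1 gives deterministic equivalents for the six forms that determine the usual design criteria, and their Theorem 2 leads to estimators of these criteria. Both theorems assume i.i.d. Gaussian noise.

In applications, interferers switch on and off, clutter is correlated in time, and returns pass through regimes with different covariance matrices. Such noise lacks the two properties on which the standard analysis rests. A snapshot is not independent of the others, and its quadratic forms are not close to their means. This paper dispenses with both properties at once.

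### A. Literature Review

For independent snapshots, the Gaussian assumption has been relaxed considerably. El Karoui and Kösters [2] treated forms that involve the sample mean. Dimension-free bounds are given in [3], [4], two-resolvent bounds in [5], [6], and an anisotropic local law in [7]. These works use independent coordinates or concentration of quadratic forms, in some cases up to a random scale factor.

Less is known without concentration. Limiting spectra were obtained by El Karoui [8] for elliptical data and by Boedihardjo [9] for certain vectors with bounded marginal fourth moments. A self-consistent equation in which each sample has its own weight was derived nonrigorously by Malzahn and Opper [10]. Niu, Liao, Ling and Mahoney [11] justified it for random row sampling when the sample size exceeds the effective dimension by a logarithmic factor. It is our equation (4) with windows of length one, and we do not claim that case of the equation as new.

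For dependent snapshots, explicit results are available for linear processes [12] and for Gaussian data with separable correlations [13]. The closest general result is that of Young, Montúfar and Sonthalia [14]. It compares bilinear resolvent forms of two ensembles with dependent blocks of columns. It assumes conditional eighth moments, matching conditional second moments and conditional concentration of quadratic forms, and it takes concentration of the forms being compared as a hypothesis. We know of no earlier deterministic equivalent for general mixing snapshots whose quadratic forms do not concentrate.

### B. Methodology and Contributions

Our main result, Theorem 1, extends all six equivalents of [1] to β-mixing noise under the moment and boundedness assumptions (A1)–(A2) below. Neither concentration of quadratic forms nor a time series model is assumed. The scalar weight that the Gaussian theory gives every snapshot becomes a random matrix attached to a window of snapshots. The two cross terms, which vanish in [1], need no longer vanish.

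Theorem 2 gives a consistent hold-out estimator when the covariance is constant in time and the pilot has unit modulus. Section IV-C shows that single-snapshot laws and second-order correlations together do not determine even the sign of the limiting Sharpe ratio.

The main difficulty is that the ends of a window remain dependent on the rest of the sample, however long the window is. We handle them with a cutoff chosen from the data inside the window. This choice is what permits arbitrarily slow mixing.

Several ingredients are borrowed:

- The window equation resembles cluster versions of the coherent potential approximation [15].
- Controlling a commutator with a cutoff is the localization idea of Schrödinger operator theory [16].
- We use Berbee's coupling [17], Thompson's metric [18], and the Efron–Stein and Burkholder inequalities (see [19]).
- Appending a coordinate to the data to handle the mean follows, for example, [20].
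- Obtaining two-resolvent forms by perturbing the loading matrix follows, for example, [5].

### C. Organization of the Paper

Section II describes the model. Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the Appendix.

### D. Notation

The superscripts $T$, $H$ and $*$ denote transpose, conjugate transpose and conjugate. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. For matrices, $O(\cdot)$ and $o(\cdot)$ refer to the spectral norm. The vector $(a;b)$ is obtained by stacking $a$ and $b$. Total variation distance is the supremum over events of the difference of probabilities.

## II. Problem Formulation

### A. Signal Model

We observe
$$y_t=h\,s_t+x_t\in\mathbb C^M,\qquad t=1,\dots,N,$$
where $h$ is the unknown channel, $x_t$ is noise, and the deterministic pilot satisfies $\sum_t|s_t|^2=N$. In finance, all quantities are real, $s_t=1$, and $h$ is the mean return.

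Put $v=N^{-1}\sum_t x_ts_t^*$. The estimates used in [1] are
$$\hat h=\frac1N\sum_t y_ts_t^*=h+v,\qquad \hat R=\frac1N\sum_t(y_t-\hat hs_t)(y_t-\hat hs_t)^H=\frac1N\sum_tx_tx_t^H-vv^H .$$
For $\rho>0$, let $Q=(\hat R+\rho I)^{-1}$. Up to scale, the loaded filter is $w=Q\hat h$.

### B. Design Criteria

Let $R\succeq0$ be the noise covariance in the evaluation period. The six forms of [1] are
$$\begin{aligned}
\xi_1&=h^HQh,&\xi_2&=h^HQv,&\xi_3&=v^HQv,\\
\xi_4&=h^HQRQh,&\xi_5&=h^HQRQv,&\xi_6&=v^HQRQv .
\end{aligned}\tag{1}$$
The gain and the output noise power are
$$h^Hw=\xi_1+\xi_2,\qquad w^HRw=\xi_4+2\operatorname{Re}\xi_5+\xi_6 .\tag{2}$$
The SNR is $|h^Hw|^2/w^HRw$, and in the real case the Sharpe ratio is $h^Tw/\sqrt{w^TRw}$. The MSE and variance criteria are also rational functions of (1); see [1, (37)–(38)].

## III. Main Results

### A. Assumptions and Further Definitions

Fix $q\in(2,4]$ and $\nu\ge1$, and put $\theta=1-2/q$. All other quantities, including the law of the noise, may depend on $N$.

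**(A1)** For all $t$ and all unit vectors $u\in\mathbb C^M$, we have $\mathsf Ex_t=0$ and $\mathsf E|u^Hx_t|^q\le\nu$. The quantities $M/N$, $\|h\|$, $\|R\|$, $|s_t|$, $\rho$ and $1/\rho$ are at most $\nu$.

**(A2)** For all $t$, we have $\sum_{t'}|\mathsf E\,x_{t'}^Hx_t|\le\nu N$.

Assumption (A2) keeps $\mathsf E\|v\|^2$ bounded. For serially uncorrelated noise it follows from (A1), after enlarging $\nu$. Throughout, $C$ and $c$ denote positive constants that depend only on $q$ and $\nu$.

Dependence is measured by the coefficient
$$\beta(\ell)=\max_t\ \big\|\mathrm{Law}(x_{\le t},x_{>t+\ell})-\mathrm{Law}(x_{\le t})\otimes\mathrm{Law}(x_{>t+\ell})\big\|_{\rm TV}.\tag{3}$$
We write $g=\lceil N^{1/4}\rceil$.

Divide $\{1,\dots,N\}$ into consecutive windows $W_1,\dots,W_J$ of length $L$, the last of which may be shorter. Let $X_j$ have the columns $x_t$, $t\in W_j$. Define the $M\times M$ matrices $T$ and $K$ by
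$$T^{-1}=\rho I+\frac1N\sum_j\mathsf E[X_j\Omega_jX_j^H],\qquad \Omega_j=\Big(I+\frac1NX_j^HTX_j\Big)^{-1},\tag{4}$$
$$K=T\Big(R+\frac1N\sum_j\mathsf E[X_j\Theta_jX_j^H]\Big)T,\qquad \Theta_j=\frac1N\,\Omega_jX_j^HKX_j\Omega_j .\tag{5}$$
The matrices $\Omega_j$ and $\Theta_j$ are random. Each expectation involves the law of one window only.

To include the pilot, let $z_t=N^{-1/2}(x_t;s_t)\in\mathbb C^{M+1}$, and let $Z_j$ have the columns $z_t$, $t\in W_j$. Put
$$\Pi=\operatorname{diag}(\rho I,0)+\sum_j\mathsf E[Z_j\Omega_jZ_j^H]=\begin{bmatrix}T^{-1}&\mu\\ \mu^H&\omega\end{bmatrix},\qquad
\Gamma=\operatorname{diag}(R,0)+\sum_j\mathsf E[Z_j\Theta_jZ_j^H].\tag{6}$$
This defines the vector $\mu$ and the scalar $\omega$. Finally, let $b=\omega-\mu^HT\mu$.

***Lemma 1:*** Under (A1)–(A2), for every $L$, equation (4) has a unique positive definite solution and (5) has a unique Hermitian solution, which is positive semidefinite. Moreover, $b\ge c$, and $T$, $T^{-1}$, $K$, $\Pi$, $\Pi^{-1}$ and $\Gamma$ have norm at most $C$.

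*Proof:* See the Appendix. ■

### B. Asymptotic Equivalents of the Quantities in (1)

***Theorem 1:*** Assume (A1)–(A2). With $f_1=\Pi^{-1}(h;0)$ and $f_2=\Pi^{-1}(0;-1)$, define
$$\begin{aligned}
\bar\xi_1&=h^HTh+\frac{|h^HT\mu|^2}{b},&\bar\xi_2&=\frac{h^HT\mu}{b},&\bar\xi_3&=\frac1b-1,\\
\bar\xi_4&=f_1^H\Gamma f_1,&\bar\xi_5&=f_1^H\Gamma f_2,&\bar\xi_6&=f_2^H\Gamma f_2 .
\end{aligned}\tag{7}$$

(i) For all integers $L,\ell\ge1$ and $i=1,\dots,6$,
$$\mathsf E\min\{1,|\xi_i-\bar\xi_i|\}\le C\eta^{\theta/4},\tag{8}$$
where
$$\eta=\beta(\ell)+(\ell^2/L)^{1/3}+L\big(N^{-\theta/32}+\beta(g)^{\theta/8}\big).\tag{9}$$

(ii) If $X_1,\dots,X_J$ are independent, then (8) holds with $\eta=LN^{-\theta/32}$.

(iii) Suppose that $\eta\to0$ in (i) or (ii). Suppose also that, for every $r>0$, the moments $\mathsf E|u^Hx_t|^r$ are bounded uniformly in $N$, $t$ and unit $u$, and that $\beta(g)=O(N^{-r})$. Then $\sum_N\mathsf P(|\xi_i-\bar\xi_i|>\epsilon)<\infty$ for every $\epsilon>0$. In particular, $\xi_i-\bar\xi_i\to0$ almost surely.

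*Proof:* See the Appendix. ■

Write $\beta_N$ for the coefficient at sample size $N$. Part (i) gives $\xi_i-\bar\xi_i\to0$ in probability in each of the following cases.

(a) *Any uniform mixing rate.* Suppose that $\sup_N\beta_N(\ell)\to0$ as $\ell\to\infty$. Let $L\to\infty$ slowly enough that the last term of (9) vanishes, and take $\ell=\lfloor L^{1/3}\rfloor$.

(b) *Geometric mixing after a logarithmic delay.* Suppose that $\beta_N(\ell)\le N^{r}a^{\ell}$ for fixed $r$ and $a<1$. Take $\ell=\lceil\log^2N\rceil$ and $L=\lceil\log^5N\rceil$.

The SNR and the Sharpe ratio then have the equivalents obtained by substituting (7) into (2), provided that $\bar\xi_4+2\operatorname{Re}\bar\xi_5+\bar\xi_6$ stays away from zero.

The condition $q>2$ cannot be replaced by $q=2$. Take $M=1$ and $h=s_t=1$. Let the $x_t$ be i.i.d., equal to each of $\pm\sqrt N$ with probability $1/(2N)$ and to zero otherwise. Then $\xi_1$ converges in law to $1/(\rho+Y)$ with $Y$ Poisson of mean one, so no deterministic equivalent exists.

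### C. Consistent Estimators of the Quantities in (2)

The estimator of [1] can fail under (A1)–(A2), as Section IV-C shows. A replacement is validation with a gap, an idea from [21]. What needs proof is that withholding the validation data does not change the filter.

Let $n=\lfloor\sqrt N\rfloor$. Let $w'$ be the loaded filter computed from the first $N-n-g$ snapshots, and put
$$\hat m=\frac1n\sum_{t>N-n}w'^Hy_ts_t^*,\qquad \hat p=\frac1n\sum_{t>N-n}|w'^Hy_t|^2-|\hat m|^2 .$$

***Theorem 2:*** Assume (A1)–(A2) and $\beta(g)\to0$. Assume also that $|s_t|=1$ and $\mathsf Ex_tx_t^H=R$ for all $t$. Then $\hat m-w^Hh\to0$ and $\hat p-w^HRw\to0$ in probability.

*Proof:* See the Appendix. ■

## IV. Analytical Examples

### A. Admissible Noise Models

*Regime switching.* Let the snapshots be conditionally independent given a fixed irreducible aperiodic finite Markov chain, with the law of $x_t$ determined by the state at time $t$. The conditional laws may be any centered laws that satisfy (A1). Then (A2) holds, $\beta$ is bounded by the coefficient of the chain, and case (a) applies.

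*Vector autoregression.* Let $x_t=Ax_{t-1}+e_t$ be stationary, with i.i.d. $\mathcal N(0,I)$ innovations and $\|A\|\le a$ for a fixed $a<1$. The multi-step transition laws are Gaussian with covariance at least $I$. Comparing two starting points gives $\beta(\ell)=O(\sqrt M\,a^\ell)$. Also $|\mathsf Ex_{t'}^Tx_t|=O(Ma^{|t-t'|})$, so case (b) applies.

### B. Independent Gaussian Noise

Let the $x_t$ be i.i.d. Gaussian with covariance $R$, and take $L=1$. Let $\delta,\tilde\delta,\gamma,\tilde\gamma$ be as in [1, (28)–(29)], and put $T_0=(\tilde\delta R+\rho I)^{-1}$.

The form $x_t^HT_0x_t/N$ concentrates at $\delta$. By (10) and Lemma 2 below, $T=T_0+o(1)$ and $\omega=(1+\delta)^{-1}+o(1)$. Symmetry gives $\mu=0$. Similarly, $\Theta_j$ concentrates at $\tilde\gamma\operatorname{tr}(RK)/N$, and (5) gives $K=T_0RT_0/(1-\gamma\tilde\gamma)+o(1)$. Hence, up to $o(1)$, the six values in (7) are
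$$h^HT_0h,\quad 0,\quad \delta,\quad \frac{h^HT_0RT_0h}{1-\gamma\tilde\gamma},\quad 0,\quad \frac{\gamma}{1-\gamma\tilde\gamma}.$$
Part (iii) therefore recovers Theorem 1 of [1]. The bound on the pilot is no restriction here, since rotation invariance makes the law of (1) independent of the pilot.

### C. A Sharpe Ratio of the Wrong Sign

Let $M=N$ be even, $\rho=2/3$, $s_t=1$, $R=I$ and $h=(\alpha;0;\dots;0)$. Take independent variables $a_j,a_j'\sim\mathcal N(0,1)$ and $\zeta_j\sim\mathcal N(0,I_{M-1})$. With $\varepsilon_j=\operatorname{sign}a_j'$, set
$$x_{2j-1}=(a_j;\ \zeta_j),\qquad x_{2j}=(a_j';\ \varepsilon_j\zeta_j).$$
Every snapshot is exactly $\mathcal N(0,I)$. The sequence is a martingale difference sequence, so it is serially uncorrelated. Part (ii) of Theorem 1 applies with $L=2$.

Try $T_0=\operatorname{diag}(3/4,1,\dots,1)$, and put $d_j=(1;\varepsilon_j)$. Then $X_j^TT_0X_j/N\to d_jd_j^T$ in probability, so the corresponding weight tends to $I-d_jd_j^T/3$. By (10), this limit may be substituted into (4) and (6) at a cost of $o(1)$.

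The resulting matrix $\Pi$ is the identity on the coordinates $2,\dots,M$. On the first coordinate and the pilot coordinate it is
$$\begin{bmatrix}4/3&-m_0\\-m_0&2/3\end{bmatrix},\qquad m_0=\tfrac16\,\mathsf E\big[(a_j+|a_j'|)(1+\varepsilon_j)\big]=(18\pi)^{-1/2},$$
and its other entries vanish. Thus $T_0$ solves (4) up to $o(1)$, and Lemma 2 justifies these values.

Put $D_0=8/9-m_0^2$ and $\alpha_0=3m_0/2=(8\pi)^{-1/2}$. Theorem 1 gives, in probability,
$$h^Tw\ \to\ \frac{2}{3D_0}\,\alpha(\alpha-\alpha_0).$$
For $0<\alpha<\alpha_0$ this limit is negative. Since $w^TRw$ is bounded in probability, the Sharpe ratio is below a negative constant with probability tending to one. For i.i.d. $\mathcal N(0,I)$ noise, its limit is positive.

The estimator of $h^Tw$ in [1, (50)] is $\hat h^TQ\hat h-\hat\delta$, where $\hat\delta=D/(1-D)$ and $D=\operatorname{tr}(\hat RQ)/N$. Applying (8) to the coordinate vectors gives $\operatorname{tr}Q/N\to1$. Hence $D\to1/3$ and $\hat\delta\to1/2$, and
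$$\hat h^TQ\hat h-\hat\delta=\xi_1+2\xi_2+\xi_3-\hat\delta\ \to\ \frac2{3D_0}(\alpha-\alpha_0)^2 .$$
At $\alpha=\alpha_0/2$, the true and estimated mean returns have equal magnitudes and opposite signs in the limit.

## V. Conclusions and Discussion

Under (A1)–(A2) and the mixing conditions above, the six forms that govern a diagonally loaded filter have deterministic equivalents determined by the laws of short windows of the noise. Independence, Gaussianity and concentration of quadratic forms are not needed.

The exponents in (8)–(9) are not optimized. For independent snapshots with concentrated quadratic forms, much sharper rates are known [3]–[7]. We also keep the bounded covariance and the positive loading of [1]. Sharp rates under mixing, and unbounded spectra, are left open.

## Appendix

We begin with four lemmas. For a set $V$ of times, $Z_V$ has the columns $z_t$, $t\in V$, and $Z$ has all $N$ columns. By (A1), for unit $u$,
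$$\mathsf E|u^Hz_t|^q\le CN^{-q/2},\qquad \mathsf E\|z_t\|^2\le C .$$
In particular, $\mathsf EZZ^H\preceq CI$. For random variables $\chi_j\in[0,1]$, Hölder's inequality gives
$$\sum_j\mathsf E\big[\chi_j\|Z_j^Hu\|^2\big]\le C\max_j(\mathsf E\chi_j)^\theta .\tag{10}$$

Below, $\Lambda$ is any deterministic matrix with $cI\preceq\Lambda\preceq CI$. For $A\succeq0$ and Hermitian $H$, define
$$\Omega_j(A)=(I+Z_j^HAZ_j)^{-1},\qquad F(A)=\sum_j\mathsf E[Z_j\Omega_j(A)Z_j^H],$$
$$\mathcal L_A(H)=\sum_j\mathsf E[Z_j\Omega_j(A)Z_j^HHZ_j\Omega_j(A)Z_j^H].$$

***Lemma 2 (stability):*** The following statements hold, and they also hold with $X_j/\sqrt N$ in place of $Z_j$.

(a) If $-\epsilon A\preceq H\preceq\epsilon A$, then $-\epsilon F(A)\preceq\mathcal L_A(H)\preceq\epsilon F(A)$. If also $\epsilon\le1/2$, then $F(A-H)=F(A)+\mathcal L_A(H)+O(\epsilon^2)$.

(b) The equation $A^{-1}=\Lambda+F(A)$ has a unique positive definite solution $A_\Lambda$, and $cI\preceq A_\Lambda\preceq CI$. Every $A$ with $cI\preceq A\preceq CI$ satisfies
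$$\|A-A_\Lambda\|\le C\|A^{-1}-\Lambda-F(A)\|.$$

*Proof:* (a) Write $\Omega=\Omega_j(A)$ and $Y=\Omega^{1/2}Z_j^HHZ_j\Omega^{1/2}$. Then $\|Y\|\le\epsilon$, which gives the first claim. For the second, expand $\Omega_j(A-H)=\Omega^{1/2}(I-Y)^{-1}\Omega^{1/2}$.

(b) We have $0\preceq F(A)\preceq C_0\Lambda$ for a constant $C_0$. Put $\kappa=C_0/(1+C_0)$. The map $\mathcal S(A)=(\Lambda+F(A))^{-1}$ is increasing, and $F(aA)\succeq F(A)/a$ for $a\ge1$.

For $0\le f\le C_0$, the weighted arithmetic-geometric mean inequality gives $1+f/a\ge a^{-\kappa}(1+f)$. Applying this to the eigenvalues of $\Lambda^{-1/2}F(A)\Lambda^{-1/2}$ yields $\mathcal S(aA)\preceq a^\kappa\mathcal S(A)$.

Thus $\mathcal S$ is a $\kappa$-contraction for the complete metric
$$d(A,A')=\inf\{\log a:\ A/a\preceq A'\preceq aA\}$$
on positive definite matrices. It has a unique fixed point, and $d(A,A_\Lambda)\le d(A,\mathcal S(A))/(1-\kappa)$. The metric is invariant under inversion and is equivalent to the norm distance on $\{cI\preceq A\preceq CI\}$. This proves (b). ■

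***Lemma 3 (decoupling):*** Let $V\subset V'$ be intervals such that $V'$ contains every time within distance $\ell$ of $V$. On an extended probability space, there is a copy $\tilde Z_V$ of $Z_V$ that is independent of the snapshots outside $V'$ and satisfies $\mathsf P(\tilde Z_V\ne Z_V)\le3\beta(\ell)$.

Suppose also that $|V|\le L$ and that $Y$ is a matrix function of the snapshots outside $V'$ with $\mathsf E\|Y\|_F^2\le CL$. Then, for $\epsilon>0$,
$$\mathsf P(\|Z_V^HY\|>\epsilon)\le3\beta(\ell)+\frac{CL}{\epsilon\sqrt N}.\tag{11}$$

*Proof:* By (3), the joint law of the left part, the middle part $Z_V$ and the right part is within $2\beta(\ell)$ of the product of the three laws. The joint law of the left and right parts is within $\beta(\ell)$ of their product.

Berbee's lemma [17] states that a random element can be replaced by a copy independent of a second element, with mismatch probability equal to the total variation distance between their joint law and the product law. This gives $\tilde Z_V$. Independence gives $\mathsf E\|\tilde Z_V^HY\|_F^2\le CL^2/N$, and (11) follows from Markov's inequality. ■

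Next, let $G=(\Lambda+ZZ^H)^{-1}$ and $\bar G=\mathsf EG$. Let $G_V$ be the same inverse with the columns in $V$ deleted. All these matrices have norm at most $C$, and $G_V$ increases with $V$. By convexity of the matrix inverse, $\bar G\succeq cI$.

For a unit vector $u$, put $\psi_V=Z_V^HGu$. The resolvent and Woodbury identities give
$$(G_V-G)u=G_VZ_V\psi_V,\qquad (I+Z_V^HG_VZ_V)\psi_V=Z_V^HG_Vu,\tag{12}$$
$$0\le u^H(G_V-G)u\le\min\{C,\|Z_V^HG_Vu\|^2\},\qquad \|Z^HGu\|^2\le u^HGu\le C .\tag{13}$$

***Lemma 4 (concentration and deletion):*** Let $\sigma=N^{-\theta/16}+\beta(g)^{\theta/4}$. For unit vectors $u,u'$ and every interval $V$ with $0\le|V|\le3\sqrt N$,
$$\mathsf E\,u^H(G_V-G)u\le C\sigma,\qquad \mathsf E|u'^H(G_V-\bar G)u|\le C\sigma .$$

*Proof:* We may assume that $N$ is large. Put
$$k=\lfloor\min\{N^{1/8},\beta(g)^{-1/2}\}\rfloor,\qquad p=\lceil N/(gk)\rceil .$$
Cut the time axis into consecutive segments of length $g$, and color them cyclically with $p$ colors.

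A color class $D$ has at most $k$ segments. Its complement consists of at most $k+1$ intervals $V_i$, separated by gaps of length $g$. Each $V_i$ has length at most $N/k$. All but the first and last have length at least $N/k-g>3\sqrt N$.

By (13), some class $D$ has $\mathsf E\|\psi_D\|^2\le C/p\le Ckg/N$. Since $\mathsf E\|Z_D\|_F^2\le Ckg$, the first identity in (12) gives
$$\mathsf E\,u^H(G_D-G)u\le Ckg/\sqrt N\le C\sigma .\tag{14}$$

By repeated use of (3), the joint law of the $Z_{V_i}$ is within $k\beta(g)$ of the product of their laws. For bounded functions of these blocks we may therefore assume independence, at a cost of $Ck\beta(g)\le C\sigma$.

Under independence, let $Y_i=\|Z_{V_i}^HG_{D\cup V_i}u\|^2$. Conditioning on the other blocks and using Minkowski's inequality gives $\|Y_i\|_{L^{q/2}}\le C/k$. By the Efron–Stein inequality, (13) and $q\le4$,
$$\operatorname{Var}(u^HG_Du)\le\sum_i\mathsf E\min\{C,Y_i\}^2\le Ck^{1-q/2}\le Ck^{-\theta}\le C\sigma^2 .$$
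Together with (14), this shows that $u^HGu$ is within $C\sigma$ of a constant in $L^1$. Hence $\mathsf E|u^H(G-\bar G)u|\le C\sigma$.

The interval $V$ meets at most two of the $V_i$. Let $V^\circ$ be their union, so that $G_V\preceq G_{D\cup V^\circ}$. Under independence, (13) gives
$$\mathsf E\,u^H(G_{D\cup V^\circ}-G_D)u\le C/k\le C\sigma .$$
Combining this with (14) proves the first claim. The second follows by the triangle inequality and polarization. ■

***Lemma 5 (window equation):*** In case (i) or (ii) of Theorem 1,
$$\|\bar G^{-1}-\Lambda-F(\bar G)\|\le C\eta^{\theta/2}.$$

*Proof:* We may assume that $\eta$ is smaller than a fixed constant. Then $\ell\le L\le\sqrt N$ and $L^2\sigma\le\eta^2$. We first treat case (i). There, the right side of (11) with $\epsilon=\eta$ is at most $C\eta$.

Fix unit vectors $u,u'$ and a window $W=W_j$ of full length. Let $W^+$ be $W$ enlarged by $\ell$ times on each side, within $\{1,\dots,N\}$. Put $V=W^+\setminus W$ and
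$$G'=G_{W^+},\qquad A=Z_W^H\bar GZ_W,\qquad y=Z_W^Hu',\qquad d=(I+A)^{-1}y .$$
Note that $\|d\|\le\|y\|$.

*Step 1: choice of a cutoff.* Let $m=\lceil\ell/\eta^2\rceil$. For $1\le r\le m$, obtain $W^{(r)}$ by removing $2r\ell$ times from each end of $W$, and let $P_r$ be the coordinate projection onto $W^{(r)}$. Let $\mathcal C_r$ consist of the $\ell$ times on either side of each of the two ends of $W^{(r)}$. Since
$$(4m+2)\ell\le12\ell^2/\eta^2\le12\eta L<L,$$
the sets $\mathcal C_r$ are disjoint subsets of $W$, each of size $4\ell$.

Split the commutator as
$$[P_r,A]=P_rA-AP_r=E_r+E_r',$$
where $E_r$ keeps the entries with both indices in $\mathcal C_r$. Then $\|E_r\|\le C\|Z_{\mathcal C_r}\|_F^2$.

Up to signs and adjoints, $E_r'$ consists of submatrices of
$$Z_{W^{(r)}\setminus\mathcal C_r}^H\bar GZ_{W\setminus W^{(r)}}\qquad\text{and}\qquad Z_{W^{(r)}}^H\bar GZ_{W\setminus(W^{(r)}\cup\mathcal C_r)} .$$
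Both are covered by (11).

Call $r$ good if $\|Z_{\mathcal C_r}\|_F^2\le\ell/\eta$ and $\|E_r'\|\le2\eta$. By Markov's inequality and (11), each $r$ is bad with probability at most $C\eta$. By Markov's inequality again, at least half of the indices are good with probability at least $1-C\eta$.

On this event, let $\Phi$ be the average of $P_r$ over the good indices. Otherwise, let $\Phi=P_m$. In both cases $\Phi$ is a diagonal matrix that depends only on $Z_W$, and $P_m\preceq\Phi\preceq P_1$.

The matrices $E_r$ occupy disjoint diagonal blocks. Hence, with probability at least $1-C\eta$,
$$\|[\Phi,A]\|\le\frac2m\cdot\frac{C\ell}{\eta}+2\eta\le C\eta .\tag{15}$$

*Step 2: a local identity.* Apply the second identity in (12) to $W^+$, and keep the rows in $W$:
$$(I+A)\psi_W+Z_W^H(G'-\bar G)Z_W\psi_W+Z_W^HG'Z_V\psi_V=Z_W^HG'u .$$
Multiply on the left by $d^H\Phi$, and use $d^H\Phi(I+A)=y^H\Phi+d^H[\Phi,A]$. This gives
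$$|y^H\Phi\psi_W-d^H\Phi Z_W^HG'u|\le\Delta\,\|y\|\,\|\psi_{W^+}\|,\tag{16}$$
where
$$\Delta=\|[\Phi,A]\|+\|Z_W^H(G'-\bar G)Z_W\|+\|Z_{W^{(1)}}^HG'Z_V\| .$$

The first term of $\Delta$ is controlled by (15). The third is controlled by (11), because $G'Z_V$ depends only on snapshots outside $W$.

For the second term, let $\tilde Z_W$ be the copy from Lemma 3 that is independent of the snapshots outside $W^+$. Conditioning on $\tilde Z_W$ and applying Lemma 4 to each entry gives
$$\mathsf E\|\tilde Z_W^H(G'-\bar G)\tilde Z_W\|\le CL^2\sigma\le C\eta^2 .$$
Therefore, for a suitable constant $C_1$, the event
$$\mathcal G=\{\tilde Z_W=Z_W,\ \Delta\le C_1\eta\}$$
has probability at least $1-C\eta$.

*Step 3: expectations.* Compute $\tilde y,\tilde d,\tilde\Phi$ from $\tilde Z_W$. By (16),
$$|y^H\Phi\psi_W-\tilde d^H\tilde\Phi\tilde Z_W^HG'u|\le C\eta\|y\|\|\psi_{W^+}\|+1_{\mathcal G^c}\big(\|y\|\|\psi_W\|+\|\tilde y\|\|\tilde Z_W^HG'u\|\big).$$
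Take expectations and sum over the full windows.

Each time belongs to at most three enlarged windows, so $\sum\mathsf E\|\psi_{W^+}\|^2\le C$ by (13). Independence gives $\sum\mathsf E\|\tilde Z_W^HG'u\|^2\le C$. The bound (10) applies to both $y$ and $\tilde y$. By the Cauchy–Schwarz inequality, the sum is at most $C\eta^{\theta/2}$.

By independence,
$$\mathsf E[\tilde d^H\tilde\Phi\tilde Z_W^HG'u]=\mathsf E[d^H\Phi Z_W^H]\,(\mathsf EG')u .$$
Lemma 4 gives $\|\mathsf EG'-\bar G\|\le C\sigma$. Replacing $\mathsf EG'$ by $\bar G$ therefore costs $C\sigma$ in total.

It remains to remove $\Phi$. We have
$$|y^H(I-\Phi)\psi_W|\le\|(I-P_m)y\|\,\|\psi_W\|,$$
$$|d^H(I-\Phi)Z_W^H\bar Gu|\le\|y\|\,\|(I-P_m)Z_W^H\bar Gu\| .$$
The deterministic projection $I-P_m$ keeps at most $8\eta L$ coordinates. Hence these errors sum to at most $C\sqrt\eta$ in expectation. A last, shorter window contributes at most $C\sqrt{L/N}\le C\sqrt\eta$ to each side below. We conclude that
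$$\big|u'^H\mathsf E[ZZ^HG]u-u'^HF(\bar G)\bar Gu\big|\le C\eta^{\theta/2}.$$
Since $ZZ^HG=I-\Lambda G$ and $\bar G\succeq cI$, the lemma follows in case (i).

In case (ii), $L\le g$, so $\beta(g)=0$. Steps 2 and 3 apply with $W^+=W$, $\Phi=P_m=I$ and $\tilde Z_W=Z_W$. Only the second term of $\Delta$ is then present. ■

### A. Proof of Lemma 1

Apply Lemma 2 to $X_j/\sqrt N$ with $\Lambda=\rho I$. This gives $T$ and its bounds. With $\kappa$ as in the proof of that lemma, $F(T)\preceq\kappa T^{-1}$.

By Lemma 2(a), the map $H\mapsto T\mathcal L_T(H)T$ is a $\kappa$-contraction in the norm $\|T^{-1/2}HT^{-1/2}\|$. It also preserves positivity. Its Neumann series gives the unique solution $K$ of (5), with $0\preceq K\preceq CT$. Hence $0\preceq\Theta_j\preceq CI$, and $\Gamma$ and $\Pi$ are bounded.

Let $\mathbf s_j$ be the column of pilots in $W_j$. For $f\in\mathbb C^M$, put $r_j=\mathbf s_j^*-X_j^Hf$. The Schur complement $b$ satisfies
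$$b=\min_f\Big\{\rho\|f\|^2+\frac1N\sum_j\mathsf E\,r_j^H\Omega_jr_j\Big\}.$$
The noise is centered, so $\sum_j\mathsf E\,\mathbf s_j^Tr_j=N$. Moreover, $T\preceq I/\rho$ and (A2) give
$$\sum_j\mathsf E\,\mathbf s_j^T\Omega_j^{-1}\mathbf s_j^*\le N+\frac1{\rho N}\sum_j\mathsf E\|X_j\mathbf s_j^*\|^2\le CN .$$
The Cauchy–Schwarz inequality now yields $\sum_j\mathsf E\,r_j^H\Omega_jr_j\ge cN$ for every $f$. Thus $b\ge c$, and block inversion gives $\|\Pi^{-1}\|\le C$. ■

### B. Proof of Theorem 1

Again we may assume that $\eta$ is small. Let $e$ be the last coordinate vector of $\mathbb C^{M+1}$, and put
$$\Lambda_0=\operatorname{diag}(\rho I,1),\quad B=\operatorname{diag}(R,0),\quad \tilde T=\operatorname{diag}(T,0),\quad \tilde K=\operatorname{diag}(K,0).$$
Then $\Pi+ee^H=\Lambda_0+F(\tilde T)$ and $\Gamma=B+\mathcal L_{\tilde T}(\tilde K)$. For small $\tau\ge0$, define
$$G_\tau=(\Lambda_0+\tau B+ZZ^H)^{-1},\qquad A_\tau=(\Pi+ee^H+\tau\Gamma)^{-1}.$$

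*Step 1: one resolvent.* We have $cI\preceq A_\tau\preceq CI$. Let $\Gamma_{11}$ be the upper left $M\times M$ block of $\Gamma$, so that $K=T\Gamma_{11}T$. Block inversion gives
$$A_\tau=\operatorname{diag}(T_\tau,0)+ff^H,\qquad \|f\|\le C,$$
where
$$T_\tau=(T^{-1}+\tau\Gamma_{11})^{-1}=T-\tau K+O(\tau^2).$$
By Lemma 2(a),
$$F(\operatorname{diag}(T_\tau,0))=F(\tilde T)+\tau\mathcal L_{\tilde T}(\tilde K)+O(\tau^2).$$

Adding $ff^H$ changes $\Omega_j$ by at most $\min\{1,\|Z_j^Hf\|^2\}$ in norm, and this quantity has mean at most $CL/N$. By (10), it changes $F$ by $O((L/N)^\theta)$. Hence
$$A_\tau^{-1}-(\Lambda_0+\tau B)-F(A_\tau)=O(\tau^2+\eta^\theta).$$

By Lemma 5, $\mathsf EG_\tau$ solves the same equation up to $O(\eta^{\theta/2})$. Lemma 2(b) and Lemma 4 now give, for unit $u,u'$,
$$\|\mathsf EG_\tau-A_\tau\|+\mathsf E|u'^H(G_\tau-A_\tau)u|\le C(\eta^{\theta/2}+\tau^2).\tag{17}$$

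*Step 2: two resolvents.* For every realization and $\tau>0$,
$$G_0BG_0=\frac{G_0-G_\tau}\tau+O(\tau),\qquad A_0\Gamma A_0=\frac{A_0-A_\tau}\tau+O(\tau).\tag{18}$$
Taking $\tau=\eta^{\theta/4}$ in (17) and (18) gives
$$\mathsf E|u'^H(G_0BG_0-A_0\Gamma A_0)u|\le C\eta^{\theta/4}.\tag{19}$$

*Step 3: recovery of the six forms.* Block inversion gives
$$P:=(G_0^{-1}-ee^H)^{-1}=\begin{bmatrix}Q&-Qv\\-v^HQ&1+v^HQv\end{bmatrix}.\tag{20}$$
Let $U$ have the columns $(h;0)$ and $-e$. Then
$$U^HPU=\begin{bmatrix}\xi_1&\xi_2\\\xi_2^*&1+\xi_3\end{bmatrix},\qquad U^HPBPU=\begin{bmatrix}\xi_4&\xi_5\\\xi_5^*&\xi_6\end{bmatrix}.$$

Put $\mathsf G=U^HG_0U$ and $\mathsf H=U^HG_0BG_0U$. The Sherman–Morrison formula gives $PU=G_0U\mathsf Y$, where
$$\mathsf Y=I_2+\frac{\operatorname{diag}(0,1)\,\mathsf G}{1-\mathsf G_{22}} .$$
The two matrices of forms therefore equal $\mathsf G\mathsf Y$ and $\mathsf Y^H\mathsf H\mathsf Y$.

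The same computation with $A_0$, $\Gamma$ and $\Pi^{-1}$ in place of $G_0$, $B$ and $P$ produces (7). In that computation the denominator is $1-e^HA_0e=b/(1+b)\ge c$. The map from $(\mathsf G,\mathsf H)$ to the six forms is thus Lipschitz in a neighborhood of fixed radius around the deterministic point. Now (17), (19) and Markov's inequality prove (i) and (ii).

*Step 4: almost sure convergence.* Assume the hypotheses of (iii). Fix $\tau$ and a deterministic unit vector $u$ for each $N$, and write $G=G_\tau$. Use the coloring from Lemma 4 with $k=\lfloor N^{1/8}\rfloor$.

For a color class $D$, let $a_D$ be the mean of $u^HG_Du$ when the blocks $Z_{V_i}$ are independent. In that model the martingale differences of $u^HG_Du$ have $L^r$ norm at most $2\|Y_i\|_{L^r}=O(1/k)$. Burkholder's inequality gives $\|u^HG_Du-a_D\|_{L^r}=O(k^{-1/2})$ for every $r\ge2$.

Passing to the actual law costs $k\beta(g)$ in probability, and there are at most $N$ classes. Also, $\mathsf E\|z_t\|^r$ is bounded for every $r$, by Minkowski's inequality and $M\le\nu N$. Hence, outside events with summable probabilities,
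$$\max_D|u^HG_Du-a_D|\le N^{-1/32},\qquad \max_t\|z_t\|^2\le N^{1/8}.$$

For every realization, (13) provides a class with $\|\psi_D\|^2\le Ckg/N$. Outside the exceptional events, (12) gives $\|(G_D-G)u\|\le CN^{-1/16}$ for this class. Since $G\preceq G_D$ for every class, it follows that
$$|u^HGu-\min_Da_D|\le CN^{-1/32}.$$

The variable $u^HGu$ is bounded, so $\min_Da_D-u^H\bar Gu\to0$. Thus $u^H(G-\bar G)u=o(1)$ outside events with summable probabilities, and polarization extends this to bilinear forms.

Apply this at $0$ and at $\tau$, and use (17) and (18). For large $N$, outside events with summable probabilities, $\mathsf G$ and $\mathsf H$ are within $C\tau$ of their deterministic counterparts. Since $\tau>0$ is arbitrarily small, Step 3 proves (iii). ■

### C. Proof of Theorem 2

Let $V$ consist of the last $n+g$ times, and take $\Lambda=\Lambda_0$. Since $0\preceq G_V-G\preceq CI$, Lemma 4 gives, for unit $u$,
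$$\mathsf E\|(G_V-G)u\|^2\le C\,\mathsf E\,u^H(G_V-G)u\to0 .$$
Normalizing the remaining snapshots by $N-|V|$ instead of $N$ changes $G_V$ by $O(|V|/N)$.

By (20), $w$ is the upper block of
$$\Big(G+\frac{Gee^HG}{1-e^HGe}\Big)(h;-1).$$
The filter $w'$ is given by the same formula for the shortened sample. Moreover,
$$\frac1{1-e^HGe}=2+\xi_3\le2+\frac{\|v\|^2}\rho,$$
which is bounded in probability by (A2). It follows that $\|w\|$ is bounded in probability and that $\|w'-w\|\to0$ in probability.

By Lemma 3 with gap $g$, we may treat the last $n$ snapshots as independent of $w'$, outside an event of probability at most $3\beta(g)$. For a fixed unit vector $u$, the variables $u^Hx_ts_t^*$ and $|u^Hx_t|^2$ are bounded in $L^{q/2}$ and have means $0$ and $u^HRu$.

Truncating either sequence at modulus $\lambda$ costs at most $C\lambda^{1-q/2}$ in $L^1$. By (3), the average of the truncated sequence over the last $n$ times has variance at most $C\lambda^2(g/n+\beta(g))$. Letting $N\to\infty$ and then $\lambda\to\infty$ proves the law of large numbers for both sequences, uniformly in $u$.

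Finally, $y_ts_t^*=h+x_ts_t^*$, and $\hat p$ is the sample variance of $w'^Hy_ts_t^*$. Conditioning on $w'$ gives $\hat m-w'^Hh\to0$ and $\hat p-w'^HRw'\to0$ in probability. Replacing $w'$ by $w$ completes the proof. ■
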